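\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\sens}{\operatorname{sens}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\capa}{\operatorname{cap}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Err}{\mathcal{E}}

\title{Optimal Matrix Factorization Error\\ under Learning Rate Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Private training with correlated noise and a learning rate schedule leads to the problem of factorizing a prefix-sum matrix with weighted columns. Kalinin and Andersson gave upper bounds for slowly varying schedules, together with general lower bounds. They left open the leading constants and a gap in the multi-epoch setting. We determine the optimal single-epoch MaxSE and MeanSE and the optimal multi-epoch error, with leading constants, for all schedules of moderate total variation. These include their whole class and every schedule consisting of a warm-up and a decay. For exponential decay by a factor $\beta$, we improve their multi-epoch upper bound by a factor $\sqrt{\log(1/\beta)}$, which is optimal. For a constant learning rate and $k$ epochs of length $b$, the optimum under $b$-min-separation is $(1+o(1))\bigl(\frac23k+\frac1\pi\sqrt k\log b\bigr)$. For completely arbitrary schedules, we give explicit formulas for the optimal single- and multi-epoch MeanSE up to absolute constants.
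\end{abstract}

\section{Introduction}

Differential privacy limits what a trained model can reveal about one training example. DP-SGD \cite{abadi} achieves it by adding independent Gaussian noise to clipped gradients. The matrix factorization mechanism \cite{denisov,banded} correlates this noise across iterations, so that much of it cancels in the model. Its accuracy depends on the choice of a factorization of a workload matrix.

With a constant learning rate, the workload is the prefix-sum matrix. For one epoch of $n$ steps, its optimal error is $\frac1\pi\log n+O(1)$ \cite{mnt,fhu}, and the additive constant was recently determined \cite{hkuu}. For $k=\lceil n/b\rceil$ participations that are at least $b$ steps apart, the optimal order is $k+\sqrt k\log n$ \cite{bisr}; see \cite{bifr} for low-memory refinements. The exact optimum is known for $b=1$ \cite{cgd}. A sharp constant is also known in the different regime where the number of participations and $b$ stay fixed as $n\to\infty$ \cite{unbounded}.

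The workload with varying learning rates was introduced in \cite{denisov} and analyzed by Kalinin and Andersson \cite{ka}, whose work is the closest to ours. Their main theorem gives the order of the error of one particular factorization. It assumes that the schedule is bounded below by a constant and has small increments. They also prove lower bounds for all factorizations, but do not obtain matching leading constants. For exponential decay from $1$ to $\beta$, their multi-epoch bounds differ by a factor $\sqrt{\log(1/\beta)}$. They name warm-up as a direction for further work. Here we study the optimum over all factorizations, and our theorems place no condition on the schedule.

\paragraph*{Contributions:}
\begin{itemize}
\item We determine the optimal single-epoch MeanSE and MaxSE, up to additive terms that depend only logarithmically on the total variation of the schedule (Theorem~\ref{thm:single}). For a warm-up followed by a decay, the MeanSE is determined up to an additive absolute constant.
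\item We determine the optimal multi-epoch error with its leading constants, uniformly in $1\le b\le n$ (Theorem~\ref{thm:multi}). This closes the gap for exponential decay. To our knowledge, the constants are new even for a constant learning rate.
\item For schedules that oscillate arbitrarily, we give explicit formulas for the single- and multi-epoch MeanSE, and a variational formula for the MaxSE, all tight up to absolute constants (Theorems~\ref{thm:arb} and~\ref{thm:arbmulti}).
\end{itemize}

\section{Background}

Let the rows of $G\in\mathbb R^{n\times d}$ be the clipped gradients, and let $A$ be a workload with $n$ rows. Given $A=BC$, the mechanism releases $B(CG+Z)$, where $Z$ is Gaussian noise scaled to the sensitivity of $C$. As in \cite{ka}, we set the clipping norm and the noise multiplier to $1$ and use
\[
\mathrm{MaxSE}(B,C)=\|B\|_{2\to\infty}\|C\|_{1\to2},\qquad
\mathrm{MeanSE}(B,C)=\tfrac1{\sqrt n}\|B\|_F\|C\|_{1\to2}.
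\]
Here $\|B\|_{2\to\infty}$ is the largest row norm and $\|C\|_{1\to2}$ is the largest column norm. The infima over all factorizations are denoted by $\gamma_2(A)$ and $\gamma_F(A)$, respectively. We write $\Gamma(A)=\inf\|B\|_F\|C\|_{1\to2}$ for the unnormalized version of $\gamma_F$.

Fix an integer $1\le b\le n$. A subset of $[n]$ is \emph{$b$-separated} if its elements differ pairwise by at least $b$, so that it has at most $k=\lceil n/b\rceil$ elements. Let $\sens_b(C)$ be the supremum of $\|CU\|_F$ over all $U\in\mathbb R^{n\times d}$ whose rows have norm at most $1$ and vanish outside a $b$-separated set. The optimal multi-participation error is
\[
\Err_b(A)=\inf_{A=BC}\tfrac1{\sqrt n}\|B\|_F\,\sens_b(C).
\]
In particular, $\Err_n=\gamma_F$. All our bounds hold for every $d\ge1$. We allow rectangular factors; by Lemma~\ref{lem:basic}, they can be made square and lower triangular at no cost. Logarithms are natural, and the constants in $O$, $\Omega$ and $\Theta$ are absolute.

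\section{Method}

A \emph{schedule} is a vector $\chi\in(0,1]^n$ with $\max_t\chi_t=1$. Its workload is $A_\chi=A_1D_\chi$, where $A_1$ is the lower triangular all-ones matrix and $D_\chi=\operatorname{diag}(\chi)$. We define $A_v$ in the same way for any nonnegative vector $v$, and put $\TV(v)=\sum_t|v_{t+1}-v_t|$. Let $\chi^*_1\ge\dots\ge\chi^*_n$ be the sorted entries of $\chi$, and set
\[
\rho=\frac{\|\chi\|_2}{\sqrt n},\qquad M=\max_{t\le n}\chi_t^*\log t,\qquad \nu=1+\TV(\chi).
\]
Any warm-up followed by any decay has $\nu\le3$. Table~\ref{tab:decays} lists the decays studied in \cite{ka}.

Our factorization is built from the \emph{level sets} of the schedule. If $\chi^2=\sum_i\delta_i\one_{S_i}$ with nested sets $S_i$, then
\begin{equation}\label{eq:layers}
A_\chi=\sum_i\delta_i\,A_{\one_{S_i}}D_\chi^{-1}.
\end{equation}
We apply the square-root factorization \cite{fhu} on each interval of each $S_i$, and stack the resulting factors. For multiple epochs, we do this within each epoch and let the privacy budget of a step depend on the schedule. Sums over completed intervals are released separately, as in the hybrid mechanism of \cite{css}.

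The multi-epoch error has a part that accumulates across epochs and a part that arises within them. A lower bound for the first needs gradients with strongly correlated signs, while the usual lower bound for the second uses independent signs. We keep the signs correlated and delay each participation by a small independent random amount. The delays decorrelate the input on short time scales, and as a result the two lower bounds add.

\section{Results}

We begin with single participation. All proofs are in the appendix.

\begin{theorem}\label{thm:single}
For every schedule $\chi$,
\begin{align}
\frac{\rho\log n}{\pi}-\frac12&\le\gamma_F(A_\chi)\le\frac{\rho\log n}{\pi}+\frac{\log\nu}{\pi}+\frac83,\label{eq:mean}\\
\frac M\pi-\frac12&\le\gamma_2(A_\chi)\le\frac M\pi+O\bigl(\log(1+\nu+M)\bigr).\label{eq:max}
\end{align}
\end{theorem}

Theorem~1 of \cite{ka} assumes $\chi_t\ge\beta$ for a constant $\beta>0$. It also assumes that the increments are $O(1/(t(1+\log t)))$, or that their squares sum to $o(\log n/n)$. Either condition gives $\nu=o(\sqrt{\log n})$, while $\rho\ge\beta$ and $M\ge\beta\log n$. Theorem~\ref{thm:single} therefore determines both optima up to a factor $1+o(1)$ on that entire class. It also allows jumps, and allows $\beta$ to depend on $n$.

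\begin{corollary}\label{cor:table}
For $n\ge2$ and $\beta\in(0,1/e)$, the optimal errors are as in Table~\ref{tab:decays}.
\end{corollary}

\begin{table}[ht]
\centering
\caption{Optimal single-epoch errors, with $L=\log(1/\beta)$. The MeanSE entries hold up to an additive absolute constant. The MaxSE entries hold up to a factor $1+o(1)$ whenever they tend to infinity.}\label{tab:decays}
\smallskip
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{llll}
\toprule
\textbf{Decay}&$\chi_t$&\textbf{MaxSE}&\textbf{MeanSE}\\
\midrule
Exponential&$\beta^{\frac{t-1}{n-1}}$&$\frac1\pi\log\frac nL$&$\sqrt{\frac{1-\beta^2}{2L}}\,\frac{\log n}\pi$\\
Polynomial ($\gamma\ge1$)&$\beta+(1-\beta)\frac{(n/t)^\gamma-1}{n^\gamma-1}$&$\beta\frac{\log n}\pi$&$\beta\frac{\log n}\pi$\\
Linear&$1-(1-\beta)\frac{t-1}{n-1}$&$\frac{\log n}\pi$&$\sqrt{\frac{1+\beta+\beta^2}3}\,\frac{\log n}\pi$\\
Cosine&$\frac{1+\beta}2+\frac{1-\beta}2\cos\frac{(t-1)\pi}{n-1}$&$\frac{\log n}\pi$&$\sqrt{\frac{3+2\beta+3\beta^2}8}\,\frac{\log n}\pi$\\
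\bottomrule
\end{tabular}
\end{table}

When $\nu$ is large, the order of the learning rates matters, and we need a finer quantity. Let $\mathcal D$ be the family of integer intervals $[i2^l,(i+1)2^l)$ with $l\ge0$ and $i\ge1$. It is a binary forest with roots $[2^l,2^{l+1})$. For $S\subseteq[n]$ and $I\in\mathcal D$, let $V_S(I)=0$ if $I\cap S=\emptyset$. Otherwise let
\[
V_S(I)=\sqrt{|I|}+\sqrt{V_S(I')^2+V_S(I'')^2},
\]
where $I',I''$ are the halves of $I$, and the second term is omitted if $|I|=1$. For $v\in[0,\infty)^n$, define
\[
\capa(S)=\sum_{l\ge0}V_S\bigl([2^l,2^{l+1})\bigr)^2,\qquad
\Psi(v)=\Bigl(\frac1n\int_0^\infty\capa\bigl(\{n+1-t:v_t^2>s\}\bigr)\,ds\Bigr)^{1/2}.
\]
The integral is a sum of at most $n$ terms.

\begin{theorem}\label{thm:arb}
For every $v\in[0,\infty)^n$,
\[
\tfrac1{2560}\Psi(v)\le\gamma_F(A_v)\le\Psi(v),
\]
and a weighted binary tree mechanism achieves the upper bound. For every schedule, $\gamma_2(A_\chi)=\Theta(\sup_v\Psi(v))$, where $v$ ranges over the vectors obtained by inserting zeros into $\chi$.
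\end{theorem}

Some dependence on $\nu$ in Theorem~\ref{thm:single} is unavoidable, as the next statement shows.

\begin{proposition}\label{prop:loglog}
Every schedule with $n\ge16$ satisfies $\gamma_2(A_\chi)=O\bigl((1+M)\sqrt{\log\log n}\bigr)$. For infinitely many $n$, there is a schedule with $M+\rho\log n=O(1)$ and $\gamma_2(A_\chi)\ge\gamma_F(A_\chi)=\Omega(\sqrt{\log\log n})$.
\end{proposition}

\subsection{Multi-participation}

Split $[n]$ into consecutive \emph{epochs} $I_1,\dots,I_k$ of length $b$, where the last may be shorter. A \emph{window} is any set of $b$ consecutive elements of $[n]$. Define
\begin{equation}\label{eq:Lambda}
\Lambda=\max\Bigl\{\sum_{t=1}^n\chi_t\sqrt{q_t}\;:\;q\ge0,\ \sum_{t\in W}q_t\le1\text{ for every window }W\Bigr\},
\end{equation}
and
\[
T_1=\frac1b\sum_{t=1}^n\chi_t\sqrt{\frac{n-t+1}n},\qquad
T_2=\frac{\Lambda\log b}{\pi\sqrt n},\qquad T=\nu+T_1+T_2.
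\]

\begin{theorem}\label{thm:multi}
For every schedule $\chi$ and every $1\le b\le n$,
\[
\bigl|\Err_b(A_\chi)-(T_1+T_2)\bigr|=O\bigl(\sqrt{\nu T}\,\log(2T)\bigr).
\]
The upper bound is achieved by a lower triangular $C$ that is block diagonal with respect to the epochs.
\end{theorem}

For bounded $\nu$, the optimum is thus $(1+o(1))(T_1+T_2)$ whenever it tends to infinity. The same holds on the class of \cite{ka}, where $T=\Omega(\beta\log n)$. In these cases, correlating the noise between different epochs cannot improve the leading term.

\begin{corollary}\label{cor:const}
For a constant learning rate and $n=kb\to\infty$, uniformly in $k$ and $b$,
\[
\Err_b(A_1)=(1+o(1))\Bigl(\frac{2k}3+\frac{\sqrt k\log b}\pi\Bigr).
\]
If $\chi_t=f(\frac{t-1}{n-1})$ for a fixed positive nonincreasing $f$ with $f(0)=1$, then as $k\to\infty$, uniformly in $b$,
\[
\Err_b(A_\chi)=(1+o(1))\Bigl(k\int_0^1f(z)\sqrt{1-z}\,dz+\frac{\sqrt k\log b}\pi\int_0^1f(z)\,dz\Bigr).
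\]
\end{corollary}

For exponential decay, \cite{ka} gives the bounds $O\bigl((k+\sqrt k\log n)/\sqrt L\bigr)$ and $\Omega\bigl((k+\sqrt k\log\frac nL)/L\bigr)$. Theorem~\ref{thm:multi} gives the order for all values of the parameters.

\begin{corollary}\label{cor:exp}
Let $\chi_t=\beta^{\frac{t-1}{n-1}}$ with $n\ge2$ and $L=\log(1/\beta)\ge1$. Then
\[
\Err_b(A_\chi)=\Theta\Bigl(\frac{k+\sqrt k\log b}L\Bigr)\ \text{ if }L\le\frac nb,\qquad
\Err_b(A_\chi)=\Theta\Bigl(1+\frac{\log b}{\sqrt L}\Bigr)\ \text{ if }L>\frac nb.
\]
\end{corollary}

Finally, for arbitrary schedules the multi-epoch problem reduces to single-epoch problems. Let $\chi\one_{I_j}\in\mathbb R^n$ be $\chi$ with its entries outside $I_j$ set to zero.

\begin{theorem}\label{thm:arbmulti}
For every schedule $\chi$ and every $1\le b\le n$,
\[
\frac14\sum_{j=1}^k\gamma_F(A_{\chi\one_{I_j}})\le\Err_b(A_\chi)\le\sum_{j=1}^k\gamma_F(A_{\chi\one_{I_j}}).
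\]
Consequently, $\Err_b(A_\chi)=\Theta\bigl(\sum_j\Psi(\chi\one_{I_j})\bigr)$.
\end{theorem}

\section{Conclusion and Future Directions}

We have determined the optimal factorization error with leading constants for schedules of moderate variation, and up to absolute constants for all schedules. For the MaxSE of a rapidly oscillating schedule, our formula still contains a supremum, and an explicit one remains to be found.

The factorization of Theorem~\ref{thm:multi} may store up to $b$ noise vectors, and we do not know how little memory suffices for the same leading term. Our results concern the error metrics without amplification by subsampling. We have not tested their effect on model accuracy.

\appendix

\section{Combining factorizations}

Put $g(z)=\frac43+\frac1\pi\log z$. Both $g$ and $g^2$ are increasing and concave on $[1,\infty)$. The matrix $A_1^{1/2}$ is lower triangular Toeplitz with coefficients $r_j=4^{-j}\binom{2j}j$, and $r_j^2\le1/(\pi j)$ for $j\ge1$ \cite{fhu}. In size $m\times m$, its rows and columns therefore have squared norm at most $g(m)$.

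Given a partition of the indices into intervals, the \emph{off-block part} of a matrix is obtained by setting its diagonal blocks to zero. The following facts are standard; see \cite{mnt,denisov,banded}.

\begin{lemma}\label{lem:basic}\leavevmode
\begin{enumerate}
\item[(a)] $\gamma_2$, $\Gamma$ and $\Err_b$ are subadditive. For matrices supported on disjoint sets of columns, $\gamma_2^2$ is subadditive. For a block diagonal matrix, $\gamma_2$ is at most its maximum over the blocks.
\item[(b)] If $v$ has at most $\ell$ nonzero entries, then $\gamma_2(A_v)\le g(\ell)\|v\|_\infty$. The same bound holds for the off-block part of $A_v$ if at most $\ell$ intervals of the partition meet the support of $v$.
\item[(c)] If $C^\top C$ is block diagonal with respect to the epochs, then $\sens_b(C)^2=\max_\Pi\sum_{t\in\Pi}\|Ce_t\|^2$, where $\Pi$ ranges over the $b$-separated sets. If $R_j$ is supported on the columns $I_j$, then $\sqrt n\,\Err_b(\sum_jR_j)\le\sum_j\Gamma(R_j)$, by factorizations of this kind.
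\item[(d)] Any factorization of $A_\chi$ can be replaced by a square lower triangular one without increasing any of the errors. If $C^\top C$ is block diagonal, so is the new right factor.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Rescale each factorization so that the two quantities in its error are equal. Place the left factors side by side and stack the right factors. The squared norms and sensitivities are subadditive under this operation. For the other two claims, rescale so that $\|C_i\|_{1\to2}\le1$, and take the rows of $B_i$ and the columns of $C_i$ to be zero wherever those of $B_iC_i$ are.

(b) In both cases the matrix arises from a prefix-sum matrix of size at most $\ell$ by repeating or deleting rows and columns, adding zero rows and columns, and multiplying by $D_v$. Apply the same operations to the square-root factors.

(c) A $b$-separated set meets each epoch at most once, so the corresponding columns of $C$ are orthogonal. The second claim follows by stacking as in (a).

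(d) Since $A_\chi$ is invertible, $C^\top C=\tilde C^\top\tilde C$ for an invertible lower triangular $\tilde C$, which can be computed block by block. The matrix $U=C\tilde C^{-1}$ has orthonormal columns. Hence the rows of $A_\chi\tilde C^{-1}=BU$ are no longer than those of $B$, and the sensitivities are unchanged.
\end{proof}

\section{Single-participation: Level-set factorization}

We say that $v$ \emph{crosses} $s$ at $t$ if exactly one of $v_t,v_{t+1}$ exceeds $s$. The integral over $s$ of the number of crossings equals $\TV(v)$. The next lemma includes a privacy budget $x_t$ for each step, which we will need for multiple epochs.

\begin{lemma}\label{lem:level}
Let $v,x\in(0,\infty)^m$ and $a=\|v\|_\infty$. Suppose that $x_t\ne x_{t+1}$ for at most $p$ indices $t$. Then $A_v=BC+R$, where for all $t$
\[
\|Ce_t\|^2\le x_t,\qquad\|B^\top e_t\|^2\le\frac{g(m)^2v_t^2}{x_t},\qquad\gamma_2(R)\le a\,g\Bigl(1+p+\frac{\TV(v)}a\Bigr).
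\]
\end{lemma}

\begin{proof}
Let $s_1<s_2<\cdots$ be the distinct values of $v_t^2$, and let $s_0=0$. Put $\delta_i=s_i-s_{i-1}$ and $S_i=\{t:v_t^2\ge s_i\}$. Then $v^2=\sum_i\delta_i\one_{S_i}$ and $\sum_i\delta_i=a^2$.

Split $S_i$ into maximal intervals on which $x$ is constant, and let $\ell_i$ be their number. Each gap between two components of $S_i$ gives two crossings by $v^2$ of every level in $(s_{i-1},s_i)$. Hence
\begin{equation}\label{eq:avg}
\sum_i\frac{\delta_i}{a^2}\,\ell_i\le1+p+\frac{\TV(v^2)}{2a^2}\le1+p+\frac{\TV(v)}a.
\end{equation}
For each such interval $J$, on which $x=x_J$, give $B_i$ and $C_i$ the diagonal blocks $\sqrt{g(m)/x_J}\,A_1^{1/2}$ and $\sqrt{x_J/g(m)}\,A_1^{1/2}$, respectively. All their other entries are zero. By Lemma~\ref{lem:basic}(b), $A_{\one_{S_i}}=B_iC_i+B_i'C_i'$ with $\|B_i'\|_{2\to\infty}\le g(\ell_i)$ and $\|C_i'e_t\|\le\one_{S_i}(t)$.

Form $B$ by placing the matrices $\sqrt{\delta_i}B_i$ side by side, and $C$ by stacking the matrices $\sqrt{\delta_i}C_iD_v^{-1}$. Form $B'$ and $C'$ in the same way, and put $R=B'C'$. By \eqref{eq:layers}, $A_v=BC+R$. Moreover,
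\[
\|Ce_t\|^2\le\sum_i\delta_i\one_{S_i}(t)\frac{x_t}{v_t^2}=x_t,\qquad
\|B^\top e_t\|^2\le\sum_i\delta_i\one_{S_i}(t)\frac{g(m)^2}{x_t}=\frac{g(m)^2v_t^2}{x_t}.
\]
Likewise $\|C'\|_{1\to2}\le1$ and $\|B'\|_{2\to\infty}^2\le\sum_i\delta_ig(\ell_i)^2$. Concavity of $g^2$ and \eqref{eq:avg} give the bound on $R$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:single}]
\textbf{MeanSE.} Lemma~\ref{lem:level} with $x=\one$ and $p=0$ gives $\gamma_F(A_\chi)\le g(n)\rho+g(\nu)$. Since $\rho\le1$, the upper bound in \eqref{eq:mean} follows.

\textbf{MaxSE.} Let $M'=\max(M,1)$. For $j\ge1$, the interval $(\frac{M'}{j+1},\frac{M'}j)$ has length at least $\frac1{j(j+1)}$. It therefore contains a number $s_j$ that $\chi$ crosses at most $\nu j(j+1)$ times. Put $s_0=\infty$, and say that $t$ has level $j\ge0$ if $s_{j+1}<\chi_t\le s_j$.

Partition $[n]$ into maximal intervals of constant level. Every interval of level $j$ starts at $t=1$ or at a crossing of $s_j$ or $s_{j+1}$, so there are at most $3\nu(j+1)^2$ of them. On such an interval, $\chi_t\le w_j:=\min(1,M'/j)$, where $w_0=1$. Its length $\ell$ satisfies $s_{j+1}\log\ell\le\chi^*_\ell\log\ell\le M$, so $\log\ell\le j+2$. By Lemma~\ref{lem:basic}(a,b), the block diagonal part of $A_\chi$ has $\gamma_2$ at most
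\[
\max_jw_j\Bigl(\frac43+\frac{j+2}\pi\Bigr)\le\frac{M'}\pi+2.
\]
For the off-block part, let $j_0=\lceil M'^2\rceil$. Treat the columns of levels at most $j_0$ together, and each higher level separately. The same lemma bounds $\gamma_2$ of this part by
\[
g\bigl(3\nu(j_0+1)^3\bigr)+\Bigl(\sum_{j>j_0}\frac{M'^2}{j^2}\,g\bigl(3\nu(j+1)^2\bigr)^2\Bigr)^{1/2}=O\bigl(\log(2\nu j_0)\bigr).
\]
Adding the two parts proves the upper bound in \eqref{eq:max}.
\end{proof}

\section{Single-participation: Lower bounds}

We state the lemmas for general $b$ so that they can be reused later. From now on, $a_j=\max_{t\in I_j}\chi_t$ and $K=\sum_{j=1}^ka_j\ge1$.

\begin{lemma}\label{lem:test}
Let $u$ and $y$ be jointly distributed random vectors. Suppose that $u$ has entries in $\{0,\pm1\}$ and $b$-separated support, and that $\E yy^\top\preceq I$. Then $\E\langle y,BCu\rangle\le\|B\|_F\sens_b(C)$.
\end{lemma}

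\begin{proof}
We have $\E\|B^\top y\|^2\le\|B\|_F^2$ and $\|Cu\|\le\sens_b(C)$. Apply Cauchy--Schwarz.
\end{proof}

We test against the Hilbert matrix, which is the classical witness for triangular truncation \cite{kp}.

\begin{lemma}\label{lem:hilbert}
The $m\times m$ matrix $H_m$ with entries $(H_m)_{st}=\frac1{\pi(s-t+1/2)}$ has operator norm at most $1$. For every $v\in[0,\infty)^m$,
\[
\operatorname{tr}(H_m^\top A_v)\ge\frac{\log m}\pi\|v\|_1-\frac{\sqrt m}2\|v\|_2.
\]
\end{lemma}

\begin{proof}
The number $\frac1{\pi(j+1/2)}$ is the $j$-th Fourier coefficient of the unimodular function $ie^{-i\theta/2}$ on $(0,2\pi)$. So $H_m$ is a compression of a unitary operator. Next,
\[
\pi\operatorname{tr}(H_m^\top A_v)=\sum_tv_t\sum_{j=0}^{m-t}\frac1{j+1/2}\ge\|v\|_1\log m-\sum_tv_t\log\frac m{m-t+1}.
\]
Since $\sum_{j=1}^m\log^2(m/j)\le m\int_0^1\log^2z\,dz=2m$, the last sum is at most $\sqrt{2m}\|v\|_2$. Finally, $\sqrt2/\pi<1/2$.
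\end{proof}

\begin{lemma}\label{lem:indep}
For every schedule, $\displaystyle\Err_b(A_\chi)\ge\frac{\Lambda\log n}{\pi\sqrt n}-\frac{\sqrt K}2$.
\end{lemma}

\begin{proof}
Let $q$ attain \eqref{eq:Lambda}. All $q_t$ are positive, since otherwise a small step towards the feasible point $\one/b$ would increase the objective.

We use systematic sampling \cite{madow}. Put $c_t=q_1+\dots+q_t$, draw $\xi$ uniformly from $[0,1)$, and select $t$ if $[c_{t-1},c_t)$ meets $\xi+\mathbb Z$. Then $t$ is selected with probability $q_t$. A window corresponds to a half-open interval of length at most $1$, so the selected set is $b$-separated.

Let $u$ carry independent uniform signs on this set. Then $\E uu^\top=D_q$, and $y=H_nD_q^{-1/2}u$ satisfies $\E yy^\top\preceq I$. By Lemma~\ref{lem:hilbert},
\[
\E\langle y,A_\chi u\rangle=\operatorname{tr}(H_n^\top A_{\chi\sqrt q})\ge\frac{\Lambda\log n}\pi-\frac{\sqrt n}2\Bigl(\sum_t\chi_t^2q_t\Bigr)^{1/2}.
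\]
Each epoch lies in a window, so $\sum_t\chi_t^2q_t\le K$. Apply Lemma~\ref{lem:test}.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:single}]
For $b=n$ we have $\Lambda=\|\chi\|_2$ and $K=1$, which gives the lower bound in \eqref{eq:mean}. For \eqref{eq:max}, restrict a factorization to the rows and columns of the $t$ largest learning rates, and divide each column by its learning rate. This gives a factorization of the $t\times t$ prefix-sum matrix and increases the MaxSE by a factor of at most $1/\chi_t^*$. By \eqref{eq:mean} and $\gamma_2\ge\gamma_F$, we get $\gamma_2(A_\chi)\ge\chi_t^*(\frac1\pi\log t-\frac12)$.
\end{proof}

\section{Single-participation: Arbitrary schedules}

In this section we count time backwards. The columns of $A_v$ and the entries of $v$ are indexed by $\tau=n+1-t$. The rows are indexed by $0,1,2,\dots$, with zero rows appended as needed. Column $\tau$ of $A_v$ is then $v_\tau\one_{[0,\tau)}$.

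For $v\ne0$, consider the following program, which has a variable $x_I>0$ for each $I\in\mathcal D$ that meets the support of $v$:
\begin{equation}\label{eq:tree}
F(v)=\min\Bigl\{\sum_I\frac{|I|}{x_I}\;:\;v_\tau^2\sum_{I\ni\tau}x_I\le1\text{ for all }\tau\Bigr\}.
\end{equation}
The minimum is attained, because the feasible set is bounded and the objective tends to infinity as any $x_I\to0$. We compare $F(v)$ first with $\Psi(v)$ and then with $\Gamma(A_v)$. The upper bound in the next lemma is a tree version of Maz'ya's capacitary inequality \cite{mazya}.

\begin{lemma}\label{lem:cap}
$F(v)\le n\Psi(v)^2\le4F(v)$.
\end{lemma}

\begin{proof}
First let $v=\one_S$. If the sum along each path in the subtree of $I$ may be at most $\xi$, then the optimal cost of that subtree is $V_S(I)^2/\xi$. This follows by induction from
\[
\inf_{0<x<\xi}\Bigl(\frac{|I|}x+\frac w{\xi-x}\Bigr)=\frac{(\sqrt{|I|}+\sqrt w)^2}\xi.
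\]
Summing over the roots gives $F(\one_S)=\capa(S)$.

For general $v$, let $S_s=\{\tau:v_\tau^2>s\}$, and let $x^s$ be optimal for $\one_{S_s}$. Define $1/x_I=\int ds/x_I^s$, integrating over those $s>0$ for which $S_s$ meets $I$. The cost of $x$ is $n\Psi(v)^2$. For $\tau\in I$, Cauchy--Schwarz gives $v_\tau^4x_I\le\int_0^{v_\tau^2}x_I^s\,ds$. Summing over $I\ni\tau$ shows that $x$ is feasible, which proves the first inequality.

Conversely, let $x$ be optimal for $v$, and put $U_I=\sum_{J\supseteq I}x_J$. If $I$ meets $S_s$, then $s<1/U_I$, and we set $\tilde x_I^s=\frac12x_I\sqrt{s/U_I}$. We have $x_I/\sqrt{U_I}\le2(\sqrt{U_I}-\sqrt{U_I-x_I})$. For $\tau\in S_s$, telescoping therefore gives $\sum_{I\ni\tau}\tilde x_I^s\le\sqrt{sU_{\{\tau\}}}\le1$. So $\tilde x^s$ is feasible for $\one_{S_s}$, and
\[
n\Psi(v)^2\le\sum_I\frac{2|I|\sqrt{U_I}}{x_I}\int_0^{1/U_I}\frac{ds}{\sqrt s}=4F(v).\qedhere
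\]
\end{proof}

The next lemma bounds the nuclear norm $\|\cdot\|_*$ from below. It counts singular values using disjointly supported test functions, a standard device for weighted Volterra operators; see \cite{eeh,ajpr} for related estimates.

\begin{lemma}\label{lem:nuclear}
Let $\mu\in[0,\infty)^n$. For $I\in\mathcal D$ put $\phi(I)=(|I|\sum_{\tau\in I}\mu_\tau)^{1/2}$. Then
\[
\Phi:=\sum_{I\in\mathcal D}\phi(I)\le1280\,\|A_{\sqrt\mu}\|_*.
\]
\end{lemma}

\begin{proof}
Write $A=A_{\sqrt\mu}$. Only finitely many $I\in\mathcal D$ meet $[n]$, so $\Phi$ is finite.

\emph{Test functions.} For $I\in\mathcal D$ let $h_I=\lceil|I|/2\rceil$, and define
\[
I^+=\{\tau:\dist(\tau,I)\le h_I\},\quad f_I(\tau)=\max\Bigl(0,1-\frac{\dist(\tau,I)}{h_I}\Bigr),\quad d_I(s)=f_I(s+1)-f_I(s).
\]
Both $f_I$ and $d_I$ are supported in $I^+$, and $\|d_I\|^2=2/h_I\le4/|I|$. Since $\min I\ge|I|$, we have $f_I(0)=0$, and so $(A^\top d_I)_\tau=\sqrt{\mu_\tau}f_I(\tau)$. It follows that $\|A^\top d_I\|\ge\frac12\phi(I)\|d_I\|$. For intervals with pairwise disjoint sets $I^+$, the vectors $d_I$ are orthogonal, and so are their images. If there are $N$ such intervals with $\phi(I)\ge\lambda$, then $A$ has at least $N$ singular values of size at least $\lambda/2$.

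\emph{Selection.} For $p\in\mathbb Z$, let class $p$ consist of the intervals with $2^p\le\phi(I)<2^{p+1}$. Scan each class in order of nondecreasing length. Keep $I$ if $I^+$ is disjoint from $J^+$ for every $J$ already kept in that class. Denoting the singular values of $A$ by $s_i$, we obtain
\begin{equation}\label{eq:kept}
\sum_{J\text{ kept}}\phi(J)\le\sum_p2^{p+1}\,\#\{i:s_i\ge2^{p-1}\}\le8\|A\|_*.
\end{equation}

\emph{Charging.} Assign to each $I$ with $\phi(I)>0$ a kept interval $J$ of the same class, possibly $I$ itself, with $|J|\le|I|$ and $I^+\cap J^+\ne\emptyset$. Then $\phi(I)\le2\phi(J)$.

Suppose that $|I|\le2^{12}|J|$. For a given $J$, there are $13$ possible lengths of $I$. There are at most $5$ intervals of each length, because $\dist(I,J)\le2|I|$. By \eqref{eq:kept}, these $I$ contribute at most $2\cdot65\cdot8\|A\|_*=1040\|A\|_*$ to $\Phi$.

Suppose instead that $|I|>2^{12}|J|$. Every point of $J$ is within $|I|/2+2|J|\le\frac34|I|$ of $I$, and hence is at least $|I|/4$. So the dyadic interval $\hat I\supset J$ of length $|I|/4$ belongs to $\mathcal D$. It satisfies $\phi(\hat I)\ge2^5\phi(J)\ge16\phi(I)$. A given $\hat I$ arises from at most $3$ intervals $I$, since $|I|=4|\hat I|$ and $\dist(I,\hat I)<|I|$. These $I$ thus contribute at most $\frac3{16}\Phi$.

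Altogether $\Phi\le1040\|A\|_*+\frac3{16}\Phi$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:arb}]
Assume $v\ne0$, and let $x$ be optimal in \eqref{eq:tree}.

\textbf{Upper bound.} We weight the binary tree mechanism \cite{dnpr,css}. Call $I=[i2^l,(i+1)2^l)$ odd if $i$ is odd. By the binary expansion of $\tau$, the set $[0,\tau)$ is the disjoint union of the translates $I-|I|$ over the odd intervals $I\ni\tau$. For each odd $I$ that meets the support of $v$, give $B$ the column $x_I^{-1/2}\one_{I-|I|}$ and give $C$ the row $x_I^{1/2}v\one_I$. Then $BC=A_v$, $\|C\|_{1\to2}\le1$, and $\|B\|_F^2\le F(v)\le n\Psi(v)^2$.

\textbf{Lower bound.} The constraints in \eqref{eq:tree} are linear. So there are multipliers $\lambda_\tau\ge0$, which vanish on slack constraints, with $|I|/x_I^2=\sum_{\tau\in I}\lambda_\tau v_\tau^2$. Multiplying by $x_I$ and summing gives $\sum_\tau\lambda_\tau=F(v)$. Thus $q=\lambda/F(v)$ is a probability vector. For $\mu=v^2q$, the sum in Lemma~\ref{lem:nuclear} is
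\[
\Phi=\sum_I\frac{|I|}{x_I\sqrt{F(v)}}=\sqrt{F(v)}.
\]
Hence every factorization $A_v=BC$ satisfies
\[
\|B\|_F\|C\|_{1\to2}\ge\|B\|_F\|CD_q^{1/2}\|_F\ge\|A_vD_q^{1/2}\|_*\ge\frac{\sqrt{F(v)}}{1280}\ge\frac{\sqrt n\,\Psi(v)}{2560}.
\]

\textbf{MaxSE.} Inserting zeros into $\chi$ only repeats rows of the workload and adds zero rows and columns. So $\gamma_F(A_v)\le\gamma_2(A_\chi)$. For the converse we use the dual formula
\[
\gamma_2(A)=\max_{p,q}\|D_p^{1/2}AD_q^{1/2}\|_*,
\]
where $p$ and $q$ range over probability vectors \cite{mnt}. Approximate an optimal $p$ by $(n_t/n')_t$, with positive integers $n_t$ that sum to $n'$. In forward time, insert $n_t-1$ zeros after step $t$. Row $t$ of $A_\chi$ then occurs $n_t$ times in $A_v$. With $q$ extended by zeros, $\gamma_F(A_v)\ge\|A_vD_q^{1/2}\|_*/\sqrt{n'}$, and the right side tends to $\gamma_2(A_\chi)$. So $\gamma_2(A_\chi)=\sup_v\gamma_F(A_v)$.
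\end{proof}

The grouping in the next proof goes back to Tandori's work on rearranged orthogonal series. In that setting, the order of \eqref{eq:max} for monotone schedules corresponds to the Menshov--Rademacher theorem. See \cite{kp,bennett} for background on triangular truncation and Schur multipliers.

\begin{proof}[Proof of Proposition~\ref{prop:loglog}]
Group the columns by the rank of their learning rate. Rank $1$ forms one group, and the ranks in $[2^{2^i},2^{2^{i+1}})$ form a group for each $i\ge0$. By Lemma~\ref{lem:basic}(b), each group has $\gamma_2\le\frac43+\frac2\pi M$. There are $O(\log\log n)$ groups, so Lemma~\ref{lem:basic}(a) gives the upper bound.

For the example, let $n=2^\ell-1$. Set $\chi_\tau=1/j$ if $\tau$ is an odd multiple of $2^{\ell-j}$, for $1\le j\le\ell$. The value $1/j$ occurs $2^{j-1}$ times, so $M\le\log2$ and $\rho=O(1/\ell)$. The set $S=\{\tau:\chi_\tau\ge1/j\}$ meets every interval in the top $j$ levels of the tree with root $[2^{\ell-1},2^\ell)$. The recursion then gives $\capa(S)\ge j^22^{\ell-1}$. Hence
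\[
\Psi(\chi)^2\ge\frac12\sum_{j<\ell}j^2\Bigl(\frac1{j^2}-\frac1{(j+1)^2}\Bigr)=\Omega(\log\ell),
\]
and Theorem~\ref{thm:arb} applies.
\end{proof}

\section{Multi-participation: Epoch-wise factorization}

Put $\kappa=\|\chi\|_1/b$ and $\Delta=\sqrt{\nu T}$. Since $1\le\nu\le T$, we have $\Delta\ge\max(\nu,\sqrt T)$.

\begin{lemma}\label{lem:sizes}
We have
\[
T_1\le\kappa,\qquad K\le\kappa+\nu,\qquad\kappa\sqrt b\le\Lambda\le K\sqrt b,\qquad K\sqrt{b/n}\le3\Delta.
\]
\end{lemma}

\begin{proof}
The first bound is immediate. For the second, complete the last epoch with zeros. The total variation is then at most $\nu$, and the maximum on each epoch is at most the average plus the variation on it. For the third, take $q=\one/b$ for the lower bound, and apply Cauchy--Schwarz on each epoch for the upper bound.

Finally, $0\le\chi_t\le1$ implies $\sum_t\chi_t\sqrt{n-t+1}\ge\int_0^{\|\chi\|_1}\sqrt z\,dz$. As $\|\chi\|_1\le n$, we get
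\[
T_1\ge\frac{2\|\chi\|_1^{3/2}}{3b\sqrt n}\ge\frac{2\|\chi\|_1^2}{3bn}=\frac{2\kappa^2b}{3n}.
\]
So $K\sqrt{b/n}\le\sqrt{3T/2}+\nu\le3\Delta$.
\end{proof}

The privacy budgets come from the dual of \eqref{eq:Lambda}.

\begin{lemma}\label{lem:budget}
For every integer $N\ge1$, there is an $x\in(0,\infty)^n$ with at most $2N$ jumps inside each epoch, such that
\[
\sum_{t=1}^n\frac{\chi_t^2}{x_t}\le\Lambda^2\qquad\text{and}\qquad\sum_{t\in\Pi}x_t\le1+\frac4N\quad\text{for every $b$-separated }\Pi.
\]
\end{lemma}

\begin{proof}
Let $q>0$ attain \eqref{eq:Lambda}. There are multipliers $\lambda_W\ge0$, which vanish on slack constraints, with $\chi_t/\sqrt{q_t}=\sum_{W\ni t}\lambda_W$. Multiplying by $q_t$ and summing gives $\sum_W\lambda_W=\Lambda$. Put $\omega_W=\lambda_W/\Lambda$ and
\[
\bar x_t=\sum_{W\ni t}\omega_W=\frac{\chi_t}{\Lambda\sqrt{q_t}}.
\]
Then $\sum_t\chi_t^2/\bar x_t=\Lambda^2$. Also $\sum_{t\in\Pi}\bar x_t\le1$, because $\Pi$ meets each window at most once.

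Let $\theta_j$ be the total weight $\omega_W$ of the windows that meet $I_j$. A window meets at most two epochs, so $\sum_j\theta_j\le2$. It meets each of them in an initial or a final segment. On $I_j$, the vector $\bar x$ is therefore a sum of two monotone sequences with values in $[0,\theta_j]$. Round both up to multiples of $\theta_j/N$, and let $x$ be their sum. Then $x$ has at most $2N$ jumps in $I_j$, and $\bar x_t\le x_t\le\bar x_t+2\theta_j/N$ there. Since $\Pi$ meets each epoch at most once, both bounds follow.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:multi}]
Take $N=\lceil T\rceil$ and $x$ from Lemma~\ref{lem:budget}. Apply Lemma~\ref{lem:level} to the restrictions of $\chi$ and $x$ to each epoch. This gives
\[
A_\chi=R_0+\Bigl(\bigoplus_jB_j\Bigr)\Bigl(\bigoplus_jC_j\Bigr)+\bigoplus_jR_j,
\]
where $R_0$ is the off-block part. Let $v_j$ be the total variation of $\chi$ within $I_j$, so that $\sum_jv_j\le\nu-1$.

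\emph{First term.} For $j<k$, the columns $I_j$ of $R_0$ form a rank-one matrix with $\Gamma\le a_j\sqrt{n-jb}$. The columns $I_k$ vanish. Since $a_j\le v_j+\frac1b\sum_{t\in I_j}\chi_t$ for $j<k$, Lemma~\ref{lem:basic}(c) gives $\Err_b(R_0)\le T_1+\nu$.

\emph{Second term.} The left factor has Frobenius norm at most $g(b)\Lambda$. The right factor has sensitivity at most $\sqrt{1+4/N}\le1+2/T$. By Lemma~\ref{lem:sizes}, the error is at most $(1+2/T)(T_2+4\Delta)=T_2+O(\Delta)$.

\emph{Third term.} We have $\Gamma(R_j)\le\sqrt b\,\gamma_2(R_j)$. By Lemma~\ref{lem:basic}(c), concavity of $g$, and $K\ge1$, the error is at most
\[
\sqrt{\frac bn}\sum_ja_j\,g\Bigl(1+2N+\frac{v_j}{a_j}\Bigr)\le K\sqrt{\frac bn}\;g(2N+\nu)=O\bigl(\Delta\log(2T)\bigr).
\]

Combine the three factorizations by Lemma~\ref{lem:basic}(a). In each of them $C^\top C$ is block diagonal with respect to the epochs, and stacking preserves this. Lemma~\ref{lem:basic}(d) completes the proof.
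\end{proof}

\section{Multi-participation: Lower bounds}

The next lemma chooses signs whose covariance is the Gram matrix of normalized columns of $A_1$. This Gram matrix also underlies the lower bound for $b=1$ in \cite{cgd}.

\begin{lemma}\label{lem:markov}
Let $w_1>\dots>w_p\ge1$ be integers, and let $z_i$ be the indicator of the last $w_i$ coordinates divided by $\sqrt{w_i}$. There are random signs $\sigma_1,\dots,\sigma_p$ and a vector $y_0$ determined by them, such that $\E\sigma_iy_0=z_i$ for all $i$, and $\E y_0y_0^\top$ is the orthogonal projection onto the span of the $z_i$.
\end{lemma}

\begin{proof}
Let $\sigma_1$ be uniform, and let the products $\sigma_i\sigma_{i+1}$ be independent signs with means $\sqrt{w_{i+1}/w_i}$. For $i\le j$ we get $\E\sigma_i\sigma_j=\sqrt{w_j/w_i}=\langle z_i,z_j\rangle$. Let $Z$ have the linearly independent columns $z_i$. Then $\E\sigma\sigma^\top=Z^\top Z$, and $y_0=Z(Z^\top Z)^{-1}\sigma$ has both properties.
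\end{proof}

We now combine these signs with random delays.

\begin{lemma}\label{lem:jitter}
Let $h\ge1$ be an integer, and let $P\ge b+h-1$ be a multiple of $h$. Then
\[
\sqrt n\,\Err_b(A_\chi)\ge\frac1P\sum_{t=1}^n\chi_t\bigl(\sqrt{n-t+1}-\sqrt h\bigr)+\frac1{\sqrt P}\Bigl(\frac{\log h}\pi\|\chi\|_1-3\|\chi\|_1-3\nu h\Bigr).
\]
\end{lemma}

\begin{proof}
Prepend fewer than $h$ zeros to $\chi$, at indices $t\le0$, so that the indices split into consecutive cells $J_1,\dots,J_c$ of length $h$. Let $A$ be the resulting workload. Any factorization of $A_\chi$ extends to $A$ by zero rows and columns, with the same $\|B\|_F$ and $\sens_b(C)$. Let $Q$ be the orthogonal projection onto the vectors that are constant on cells. It is block diagonal, with blocks $Q_h=\one\one^\top/h$.

\emph{The input.} Apply Lemma~\ref{lem:markov} with $w_i=(c-i)h$ for $i<c$, taking $y_0=0$ if $c=1$. Each $z_i$ is constant on cells, so $\E y_0y_0^\top\preceq Q$. Let $\sigma_c$ be an independent uniform sign, and put $w_c=0$ and $z_c=0$. Independently, draw a uniform residue $\xi$ modulo $P/h$ and a uniform point $t_i$ in each cell $J_i$. Set
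\[
u=\sum_{i\equiv\xi\ (\mathrm{mod}\ P/h)}\sigma_ie_{t_i},\qquad u'=(I-Q)u.
\]
Points in the support of $u$ are at least $P-h+1\ge b$ apart. The vectors $Qu$ and $y_0$ are determined by $(\sigma,\xi)$. Given $(\sigma,\xi)$, the restrictions of $u'$ to the cells are independent and have mean zero. Each cell is used with probability $h/P$, and $e_{t_i}$ has covariance $(I-Q_h)/h$ on its cell. Hence
\begin{equation}\label{eq:moments}
\E[u'\mid\sigma,\xi]=0,\qquad\E u'u'^\top=\frac{I-Q}P,\qquad\E[Qu\mid\sigma]=\frac1P\sum_i\sigma_i\one_{J_i}.
\end{equation}

\emph{The test vector.} Let $H$ be block diagonal with blocks $H_h$, and put
\[
y=y_0+\sqrt P\,(I-Q)Hu'.
\]
By the first identity in \eqref{eq:moments}, all terms that are linear in $u'$ have mean zero. Therefore
\[
\E yy^\top\preceq Q+(I-Q)H(I-Q)H^\top(I-Q)\preceq I
\]
and
\begin{equation}\label{eq:twoparts}
\E\langle y,Au\rangle=\frac1P\sum_i\langle z_i,A\one_{J_i}\rangle+\frac1{\sqrt P}\operatorname{tr}\bigl(H^\top(I-Q)A(I-Q)\bigr).
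\end{equation}

\emph{First term.} The vector $z_i$ is supported after $J_i$, so $\langle z_i,A\one_{J_i}\rangle=\sqrt{w_i}\sum_{t\in J_i}\chi_t$. For $t\in J_i$ we have $w_i+h\ge n-t+1$, and hence $\sqrt{w_i}\ge\sqrt{n-t+1}-\sqrt h$.

\emph{Second term.} As $H$ and $Q$ are block diagonal, only the diagonal blocks $A^{(i)}$ of $A$ contribute to the trace. Let $m_i=\max_{t\in J_i}\chi_t$. The difference
\[
A^{(i)}-(I-Q_h)A^{(i)}(I-Q_h)=Q_hA^{(i)}+(I-Q_h)A^{(i)}Q_h
\]
is a sum of two matrices of rank at most one and norm at most $hm_i$. Its trace inner product with $H_h$ is thus at most $2hm_i$. By Lemma~\ref{lem:hilbert}, block $i$ contributes at least $\frac{\log h}\pi\sum_{t\in J_i}\chi_t-3hm_i$. The padded schedule has total variation at most $\nu$, so $h\sum_im_i\le\|\chi\|_1+\nu h$.

Insert both estimates into \eqref{eq:twoparts} and apply Lemma~\ref{lem:test}.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:multi}]
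If $\kappa\le\Delta$, then $T_1\le\Delta$ and $K\le2\Delta$ by Lemma~\ref{lem:sizes}. Lemma~\ref{lem:indep} gives
\[
\Err_b(A_\chi)\ge T_2-\tfrac12\sqrt K\ge T_1+T_2-2\Delta.
\]

Now let $\kappa>\Delta$, and put $T_2'=\frac{\log b}\pi\kappa\sqrt{b/n}$. By Lemma~\ref{lem:sizes},
\[
T_2'\le T_2\le T_2'\Bigl(1+\frac\nu\kappa\Bigr)\le T_2'+\frac{\nu T}\Delta=T_2'+\Delta.
\]
Take $h=\lceil b/T\rceil\le b$, and let $P$ be the least multiple of $h$ with $P\ge b+h-1$. Then $b\le P\le b+2(h-1)\le b(1+2/T)$, and $\log h\ge\log b-\log T$. Lemma~\ref{lem:jitter} gives
\[
\Err_b(A_\chi)\ge\frac{T_1+T_2'}{1+2/T}-\Bigl(4+\frac{\log T}\pi\Bigr)\kappa\sqrt{\frac bn}-3\nu.
\]
The first term is at least $T_1+T_2-\Delta-2$. Since $\kappa\sqrt{b/n}\le K\sqrt{b/n}\le3\Delta$, the subtracted terms are $O(\Delta\log(2T))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:arbmulti}]
The upper bound is Lemma~\ref{lem:basic}(c). For the lower bound, let $A_\chi=BC$. Splitting $A_{\chi\one_{I_j}}$ into its diagonal block and a rank-one matrix gives
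\begin{equation}\label{eq:split}
\Gamma(A_{\chi\one_{I_j}})\le\|B_{I_j,:}\|_F\max_{t\in I_j}\|Ce_t\|+a_j\sqrt{n-\max I_j}.
\end{equation}
Restrict $j$ to one parity. Then any choice of points $t_j\in I_j$ is $b$-separated.

First let $t_j$ maximize $\|Ce_t\|$ on $I_j$. Averaging over independent signs shows that $\sum_j\|Ce_{t_j}\|^2\le\sens_b(C)^2$. By Cauchy--Schwarz, the first terms of \eqref{eq:split} sum to at most $\|B\|_F\sens_b(C)$.

Next let $t_j$ maximize $\chi_t$ on $I_j$. Apply Lemma~\ref{lem:markov} with $w_j=n-t_j+1$, and put $u=\sum_j\sigma_je_{t_j}$. Then $\E\langle y_0,A_\chi u\rangle=\sum_ja_j\sqrt{w_j}$. By Lemma~\ref{lem:test}, the second terms of \eqref{eq:split} also sum to at most $\|B\|_F\sens_b(C)$.

Adding over both parities gives the factor $4$. The last claim follows from Theorem~\ref{thm:arb}.
\end{proof}

\section{Errors for specific schedules}

\begin{proof}[Proof of Corollary~\ref{cor:table}]
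All four decays have $\nu\le2$, so by Theorem~\ref{thm:single} it suffices to compute $\rho$ and $M$. Polynomial decay satisfies $\beta\le\chi_t\le\beta+1/t$. This gives $\rho=\beta+O(n^{-1/2})$ and $M=\beta\log n+O(1)$.

The other decays have the form $\chi_t=f(\frac{t-1}{n-1})$ with $f$ monotone. So $\rho^2=\int_0^1f^2+O(1/n)$, and $\rho\log n=(\int_0^1f^2)^{1/2}\log n+O(1)$. The three integrals are the expressions under the square roots in the table.

For linear and cosine decay, $M\le\log n$, and $t=\lceil n/\log n\rceil$ gives $M\ge(1-o(1))\log n$. For exponential decay, write $\chi_t=e^{-\lambda(t-1)}$ with $\lambda=L/(n-1)\to0$. The inequality $\log t\le\log(1/\lambda)+\lambda t$ gives $M\le\log(1/\lambda)+O(1)$. The choice $t=\lceil1/(\lambda\log(1/\lambda))\rceil$ gives $M\ge(1-o(1))\log(1/\lambda)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:const}]
For $\chi=\one$ and $n=kb$, we have $\kappa=K=k$, so $\Lambda=k\sqrt b$ by Lemma~\ref{lem:sizes}. Also $T_1=\frac23k+O(1)$. For a fixed $f$ and $k\to\infty$, Riemann sums give $\kappa\sim k\int f$ and $T_1\sim k\int f(z)\sqrt{1-z}\,dz$, and Lemma~\ref{lem:sizes} gives $\Lambda\sim\kappa\sqrt b$. In both cases $\nu\le2$ and $T\to\infty$, so Theorem~\ref{thm:multi} applies.
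\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exp}]
We have $\nu\le2$ and $\Err_b(A_\chi)\ge\|A_\chi e_1\|/\sqrt n=1$. Theorem~\ref{thm:multi} therefore gives $\Err_b(A_\chi)=\Theta(1+T_1+T_2)$. As $\chi$ is decreasing, $T_1=\Theta(\kappa)$.

If $L\le n/b$, the geometric sum gives $\kappa=\Theta(k/L)=\Omega(1)$. By Lemma~\ref{lem:sizes}, $\Lambda=\Theta(\kappa\sqrt b)$, and so $T_2=\Theta(\sqrt k\log b/L)$.

If $L>n/b$, the learning rate drops by a factor of at least $e$ in each epoch. Then $\kappa=O(1)$ and
\[
\|\chi\|_2\le\Lambda\le\sum_j\|\chi\one_{I_j}\|_2=O(\|\chi\|_2).
\]
Thus $1+T_2=\Theta(1+\rho\log b)=\Theta(1+\log b/\sqrt L)$.
\end{proof}

\end{document}
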